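\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\renewcommand{\H}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Convergence of the energy landscape of adversarial training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training of a binary classifier penalizes a nonlocal perimeter, whose Gamma-limit for $BV$ class densities was found by Bungert and Stinson. Gamma-convergence describes minimizers but not the barriers between them. We prove that in dimension $d\ge2$ the whole energy landscape converges: finite-dimensional families of classifiers can be moved between the nonlocal and the local sublevel sets at vanishing cost, uniquely up to homotopy. Hence barriers, min-max widths, and persistent homology in each degree converge. In dimension one the approximation of families fails. The result also covers the rescaled adversarial risk, whose Gamma-limit we identify without a source condition. This limit is isotropic and differs from the limit of the perimeter. Finally, for continuous densities we prove a Weyl law for the adversarial vulnerability of $p$-parameter families of classifiers, valid for budget $\eps$ in the whole range $1\ll p\ll\eps^{-d}$.
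\end{abstract}

\tableofcontents

\section{Introduction}

Adversarial training \cite{Madry} looks for a classifier that remains accurate when its inputs are moved by less than a budget $\eps>0$. For two classes with densities $\rho_0,\rho_1$ on $\Omega\subset\R^d$, a classifier is a set $A\subset\Omega$. Bungert, Garc\'ia Trillos, and Murray \cite{BGM} showed that the problem then takes the form
\begin{equation}\label{eq:AT}
\min_{A\subset\Omega}\ R(A)+\eps P_\eps(A),\qquad R(A):=\rho_0(A)+\rho_1(A^c),
\end{equation}
where $P_\eps$ is a weighted version of the Minkowski-type perimeters studied in \cite{CLL,CDNV}. Bungert and Stinson \cite{BS} proved that, for bounded $BV$ densities, $P_\eps$ Gamma-converges to an anisotropic perimeter $P_0$. Under a source condition they deduced that solutions of \eqref{eq:AT} approach a minimizer of $R$ with least $P_0$. Later work treats Hausdorff convergence of solutions and its rate \cite{MM,MMS}, a related curvature flow \cite{BLS}, and selection among neural network classifiers for continuous densities \cite{LKGB}.

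In this paper we ask whether the limit also describes the rest of the energy landscape. For instance, how much must the adversarial risk rise when one robust classifier is deformed into another? Such barriers have been studied empirically for networks \cite{Zhao}. The first example in \cite{BS} gives reason to doubt that the limit sees them. There, an interface moving across a jump of the densities has limiting energy $1$ at all times, whereas its nonlocal energy climbs to $2$ on a ridge of width $2\eps$. A recovery sequence steps off the ridge, but a path has to cross it. Since the jump set of a $BV$ function can be dense, there may be ridges everywhere.

We show that these ridges are true obstructions for $d=1$ and never are for $d\ge2$, for families with any finite number of parameters. To obtain this for the full objective in \eqref{eq:AT}, we determine its first-order Gamma-limit, which was left open in \cite{BS}. As an application, we find the sharp asymptotics of the mass of data that an adversary can attack for the worst member of a $p$-parameter family of classifiers.

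Abstract Gamma-convergence reaches beyond global minimizers only under further hypotheses, such as isolated local minima \cite{KS}, the existence of suitable continuous comparison maps \cite{JS}, or convexity \cite{DM}. The closest result known to us is Dey's theorem \cite{Dey} that the Allen--Cahn widths of a closed Riemannian manifold converge to its Almgren--Pitts widths. That proof uses smooth hypersurfaces and a smooth metric. Here the weights are discontinuous and may vanish separately, the limit depends on the orientation, and we compare the sublevel sets themselves. Weyl laws are known for the area \cite{LMN}, the Allen--Cahn spectrum \cite{GG}, and fractional perimeters \cite{FS}. In ours, the budget and the number of parameters vary together.

Our proof selects almost minimizers of a penalized problem continuously, by gluing them along moving hyperplanes. It never looks at the form of the recovery sequences. Interpolating between nearby sets through a minimizer is an idea from min-max theory \cite{Pitts,CL}, and the induction over skeleta is that of Michael's selection theorem \cite{Michael}. The direction of the hyperplanes comes from a variant of Falconer's Fourier estimate \cite{Falconer}, whose relevance to widths was noted by Guth \cite{Guth1}.

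Section~\ref{sec:main} contains the notation and the statements. In Section~\ref{sec:proofs} we identify the Gamma-limit of the risk and prove convergence of the landscapes. Section~\ref{sec:app} treats barriers, homology, and widths.

\section{Setup and main results}\label{sec:main}

\subsection{Notation}

\paragraph{Sets and families}
Throughout, $\Omega\subset\R^d$ is a bounded Lipschitz domain and $|\cdot|$ is Lebesgue measure. We write $\A$ for the measurable subsets of $\Omega$ modulo null sets, with the metric $|A\triangle B|$, and $A^c:=\Omega\setminus A$. Let
\[
A^\eps:=\{x\in\Omega:|B(x,\eps)\cap A|>0\},\qquad S_\eps(A):=A^\eps\cap(A^c)^\eps .
\]
Thus $S_\eps(A)$ consists of the points whose predicted label can be changed by an attack. A \emph{complex} is a finite simplicial complex $K$, and a \emph{family} is a continuous map $\Phi:K\to\A$. We put $\|\Phi-\Psi\|:=\sup_z|\Phi(z)\triangle\Psi(z)|$. If $K$ has a free simplicial involution $z\mapsto-z$, then $\Phi$ is \emph{odd} if $\Phi(-z)=\Phi(z)^c$.

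\paragraph{Densities}
As in \cite{BS}, we always assume
\begin{equation}\label{eq:hyp}
0\le\rho_0,\rho_1\in BV(\Omega)\cap L^\infty(\Omega),\qquad c_\rho:=\essinf_\Omega(\rho_0+\rho_1)>0,
\end{equation}
and we identify densities with measures. We set $M:=\max\{\rho_0,\rho_1\}$. If $A$ has finite perimeter, $\partial^*A$ is its reduced boundary and $\nu$ its inner normal. The traces of $u\in BV(\Omega)$ on the inner and outer side are $u^\nu$ and $u^{-\nu}$; see \cite{AFP}. A \emph{Bayes classifier} is a minimizer of $R$, that is, a set with $\{\rho_1>\rho_0\}\subset A\subset\{\rho_1\ge\rho_0\}$.

\paragraph{Energies}
For $\eps>0$, the nonlocal perimeter and the rescaled adversarial risk are
\[
P_\eps(A):=\frac{\rho_0(A^\eps\setminus A)+\rho_1((A^c)^\eps\setminus A^c)}{\eps},\qquad
J_\eps(A):=\frac{R(A)-\min R}{\eps}+P_\eps(A).
\]
We use the following result \cite[Theorem 2.3]{BS}. Under \eqref{eq:hyp}, $P_\eps$ Gamma-converges in $\A$ to
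\begin{equation}\label{eq:BS}
P_0(A):=\int_{\partial^*A\cap\Omega}\min\{\rho_0^\nu+\rho_1^\nu,\ \rho_0^{-\nu}+\rho_1^{-\nu},\ \rho_0^{-\nu}+\rho_1^\nu\}\de\H^{d-1},
\end{equation}
where $P_0(A):=\infty$ if $A$ does not have finite perimeter.

\subsection{Main results}

We first identify the limit of $J_\eps$. The candidate considered in \cite[Section 4.2]{BS} is the restriction of $P_0$ to Bayes classifiers. The true limit has a different weight.

\begin{theorem}\label{thm:gamma}
Let $d\ge1$. Then $J_\eps$ Gamma-converges in $\A$ to
\[
J_0(A):=\begin{cases}\displaystyle 2\int_{\partial^*A\cap\Omega}\min\{M^\nu,M^{-\nu}\}\de\H^{d-1}&\text{if $A$ is a Bayes classifier of finite perimeter,}\\ \infty&\text{otherwise.}\end{cases}
\]
If $J_0\not\equiv\infty$, then solutions of \eqref{eq:AT} are precompact as $\eps\to0$, and their limits minimize $J_0$.
\end{theorem}

For continuous densities, $\rho_0=\rho_1$ on the reduced boundary of a Bayes classifier. The two weights then agree, and the source condition can be removed from the convergence theorem of \cite{BS}. In general it cannot.

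\begin{example}
Let $\Omega=(0,4)$ and, up to normalization, let $(\rho_0,\rho_1)$ equal $(4,0)$, $(4,4)$, $(3,3)$, $(0,7)$ on the four unit intervals. For the Bayes classifiers $(\alpha,4)$ with $\alpha=1$, $\alpha\in(1,2)$, and $\alpha\in[2,3]$, the values of $P_0$ are $4,8,6$, and those of $J_0$ are $8,8,6$. Additional interfaces increase both energies. So $P_0$ selects $\alpha=1$, while adversarial training selects $\alpha\in[2,3]$.
\end{example}

From now on $(F_\eps)_{\eps\ge0}$ stands for either $(P_\eps)_{\eps\ge0}$ or $(J_\eps)_{\eps\ge0}$. The following is our principal result. Note that either budget in it may be zero.

\begin{theorem}[Convergence of landscapes]\label{thm:main}
Let $d\ge2$, $m\in\N$, and $L,\eta>0$. There are $\delta,\eps_0>0$ such that the following holds for all $\eps,\eps'\in[0,\eps_0]$, all $a\le L$, and every complex $K$ of dimension at most $m$.
\begin{enumerate}
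\item[(i)] If all values of a family $\Phi:K\to\A$ lie within distance $\delta$ of $\{F_\eps\le a\}$, then there is a family $\Psi:K\to\{F_{\eps'}\le a+\eta\}$ with $\|\Phi-\Psi\|\le\eta$.
\item[(ii)] Any two families $\Phi,\Phi':K\to\{F_\eps\le a\}$ with $\|\Phi-\Phi'\|\le\delta$ are homotopic in $\{F_\eps\le a+\eta\}$.
\end{enumerate}
If $\rho_0=\rho_1$ and $\Phi$ is odd, then $\Psi$ in (i) can be chosen odd.
\end{theorem}

This is not a formal consequence of Gamma-convergence and compactness, since both also hold for $d=1$.

\begin{example}[Failure in dimension one]
As in \cite[Example 1]{BS}, let $\Omega=(-1,1)$, $\rho_0=\chi_{(0,1)}$, and $\rho_1=\chi_{(-1,0)}$. The path $\Phi(s)=(-1,s)$, $|s|\le1/2$, has $P_0(\Phi(s))=1$ throughout. We claim that every path $\Psi$ with $\|\Phi-\Psi\|\le1/8$ contains a set with $P_\eps\ge2$, for every $\eps\in(0,3/8]$.

The sets of parameters where $|\Psi(s)\cap(0,1)|>0$ and where $|(-1,0)\setminus\Psi(s)|>0$ are open and nonempty. Hence some $s$ lies in neither or in both. Put $A=\Psi(s)$. In the first case $A=(-1,0)$ and $P_\eps(A)=2$. In the second case, $(A^\eps\setminus A)\cap(0,1)$ either contains an interval of length $\eps$ or equals $(0,1)\setminus A$, which has measure at least $3/8$. Thus $\rho_0(A^\eps\setminus A)\ge\eps$, and the same argument applies to the $\rho_1$ term.
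\end{example}

Define the \emph{barrier} $b_\eps(A,A')$ as the infimum of $\sup_sF_\eps(\Phi(s))$ over continuous paths $\Phi$ from $A$ to $A'$. Let $H_k$ denote singular homology with any fixed coefficients.

\begin{corollary}\label{cor:top}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] If $A_\eps\to A$ and $A'_\eps\to A'$, with $F_\eps(A_\eps)\to F_0(A)<\infty$ and $F_\eps(A'_\eps)\to F_0(A')<\infty$, then $b_\eps(A_\eps,A'_\eps)\to b_0(A,A')$.
\item[(b)] Given $k\ge0$ and $L,\eta>0$, for all sufficiently small $\eps,\eps'\ge0$ there are homomorphisms
\[
\varphi_a^{\eps,\eps'}:H_k(\{F_\eps\le a\})\to H_k(\{F_{\eps'}\le a+\eta\}),\qquad a\le L,
\]
which commute with inclusions, and $\varphi_{a+\eta}^{\eps',\eps}\circ\varphi_a^{\eps,\eps'}$ is induced by inclusion whenever $a+\eta\le L$.
\end{enumerate}
\end{corollary}

If $J_0\not\equiv\infty$, part (a) applies to any two convergent sequences of solutions of \eqref{eq:AT}. The level of adversarial risk needed to join them is therefore $\min R+\eps\, b_0(A,A')+o(\eps)$, where $b_0$ is a mountain-pass value among Bayes classifiers. Part (b) says that persistent homology converges in the sense of interleavings, on every bounded range of energies.

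For our last result let $\rho_0=\rho_1=\rho/2$. Then $2\eps P_\eps(A)=\rho(S_\eps(A))$ is the mass of vulnerable data under the distribution $\rho$, a quantity that does not involve the labels. For a complex $K$ with a free involution, let $w\in H^1(K/\pm;\mathbb Z_2)$ be the class of the double cover. An odd family on $K$ is a \emph{$p$-sweepout} if $w^p\ne0$. Define the widths
\[
\omega_p^\eps:=\inf\Big\{\sup_zP_\eps(\Phi(z)):\Phi\text{ is a $p$-sweepout}\Big\}.
\]
Write $\gamma_q$ for $\omega_q^0$ in the case $\Omega=(0,1)^d$, $\rho\equiv1$, and put $a_d:=\sup_{q\ge1}\gamma_q\,q^{-1/d}$.

\begin{theorem}[Widths and Weyl law]\label{thm:weyl}
Let $d\ge2$ and $\rho_0=\rho_1=\rho/2$. Then $\omega_p^\eps\to\omega_p^0$ as $\eps\to0$, for every $p$. Moreover $0<a_d<\infty$, and if $\rho$ is continuous on $\overline\Omega$, then
\[
p^{-1/d}\,\omega_p^\eps\longrightarrow a_d\|\rho\|_{L^{d/(d-1)}(\Omega)}\qquad\text{whenever $p\to\infty$, $\eps>0$, and $p\eps^d\to0$.}
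\]
\end{theorem}

For example, take a $(p+1)$-dimensional space of functions whose nonzero elements vanish only on null sets. Then $f\mapsto\{f>0\}$ is a $p$-sweepout on its unit sphere. Hence some classifier in the space has vulnerable mass at least $(2a_d+o(1))\,\eps p^{1/d}\|\rho\|_{L^{d/(d-1)}}$. The constant is optimal among sweepouts. The scale $p\sim\eps^{-d}$ cannot be passed, since $\omega_p^\eps\le\rho(\Omega)/(2\eps)$.

\begin{remark}
For smooth $\Omega$ and $\rho$, the numbers $\omega_p^0$ form the volume spectrum \cite{LMN} of the metric $\rho^{2/(d-1)}\mathrm dx^2$. The definition in \cite{LMN} additionally excludes concentration of mass. Our families $\Psi$ meet this requirement, since they are assembled from finitely many sets along boundedly many hyperplanes. The lower bound in Section~\ref{sec:weyl} shows that the supremum defining $a_d$ is a limit, so $a_d$ is the Weyl constant of \cite{LMN}.
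\end{remark}

\subsection{Auxiliary reformulations of the energies}

Since $A\subset A^\eps$ up to a null set, we have
\[
\eps J_\eps(A)=\rho_0(A^\eps)+\rho_1((A^c)^\eps)-\int_\Omega\min\{\rho_0,\rho_1\}\de x.
\]
Splitting $\Omega$ into $S=S_\eps(A)$, $A\setminus S$, and $A^c\setminus S$ gives
\[
\eps J_\eps(A)=M(S)+\int_{A\setminus S}(\rho_0-\rho_1)_+\de x+\int_{A^c\setminus S}(\rho_1-\rho_0)_+\de x.
\]
Consequently, for every Bayes classifier $A^\dagger$,
\begin{equation}\label{eq:sandwich}
M(S_\eps(A))\le\eps J_\eps(A)\le M\big(S_\eps(A)\cup(A\triangle A^\dagger)\big).
\end{equation}

The next lemma is a quantitative form of the compactness argument in \cite{BS}.

\begin{lemma}\label{lem:BV}
If $\eps\ge0$ and $P_\eps(A)\le L$, then there is $g:\R^d\to[0,1]$, vanishing outside $\Omega$, with $\|g-\chi_A\|_1\le C\eps$ and $|Dg|(\R^d)\le C$. The constant depends only on $\Omega,\rho_0,\rho_1,L$.
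\end{lemma}

\begin{proof}
Let $\eps>0$, and measure distances to the supports of $\chi_A\de x$ and $\chi_{A^c}\de x$. The functions $u=(1-\dist(\cdot,A)/\eps)_+$ and $v=\min\{1,\dist(\cdot,A^c)/\eps\}$ satisfy, almost everywhere in $\Omega$,
\[
|u-\chi_A|+\eps|\nabla u|\le2\chi_{A^\eps\setminus A},\qquad |v-\chi_A|+\eps|\nabla v|\le2\chi_{(A^c)^\eps\setminus A^c}.
\]
By the coarea formula, $U=\{\rho_0>t\}$ has finite perimeter for some $t\in(c_\rho/4,c_\rho/2)$. Since $\rho_1\ge c_\rho/2$ on $U^c$, the function $g=u\chi_U+v\chi_{U^c}$ satisfies both bounds. For $\eps=0$, apply this to a recovery sequence and pass to the limit.
\end{proof}

\section{Gamma-convergence and convergence of landscapes}\label{sec:proofs}

\subsection{Gamma-limit of the risk}

The bounds \eqref{eq:sandwich} suggest the optimal construction. The strip $S_\eps$ should touch the Bayes interface and lie on the side where $M$ is smaller.

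\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Since $J_\eps\ge P_\eps$, Lemma~\ref{lem:BV} gives compactness. The assertion on minimizers thus follows from Gamma-convergence.

\textbf{Step 1: Liminf bound.}
Suppose $A_\eps\to A$ with $J_\eps(A_\eps)$ bounded. Then $R(A)=\min R$. The quantity $M(S_\eps(\cdot))/\eps$ is the nonlocal perimeter of the pair $(M,M)$, which satisfies \eqref{eq:hyp}. For this pair the weight in \eqref{eq:BS} is $2\min\{M^\nu,M^{-\nu}\}$. Hence \eqref{eq:sandwich} gives $\liminf J_\eps(A_\eps)\ge J_0(A)$.

\textbf{Step 2: Construction.}
Let $J_0(A)<\infty$. By \cite[Proposition 3.21]{AFP} and the coarea formula, $A=E\cap\Omega$ for a bounded set $E\subset\R^d$ of finite perimeter whose perimeter measure $\mu:=|D\chi_E|$ satisfies $\mu(\partial\Omega)=0$. Fix a continuous vector field $X$ on $\R^d$ with $|X|\le1$. With $B_r:=B(0,r)$, put
\[
A_\eps:=\{x\in\Omega:|E\cap B(x+\eps X(x),\eps)|>\tfrac12|B_\eps|\}.
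\]
Then $A_\eps\to A$ by Lebesgue's density theorem. Let $f_\eps$ equal $M$ on $S_\eps(A_\eps)\cup(A_\eps\triangle A)$ and zero elsewhere, and let $g_\eps(y)$ be its mean over $B(y,\eps)$.

For $B=B(y,4\eps)$ we claim that
\begin{equation}\label{eq:dom}
\int_{B(y,\eps)}f_\eps\de x\le C\min\{|B\cap E|,|B\setminus E|\}\le C\eps\mu(B).
\end{equation}
The second inequality is Poincar\'e's. The first is clear if the minimum is at least $|B_\eps|/2$. If $|B\setminus E|<|B_\eps|/2$, then $B(y,2\eps)\cap\Omega\subset A_\eps$, so $f_\eps$ vanishes on $B(y,\eps)\cap E$. The remaining case is symmetric.

By \eqref{eq:sandwich} and Fubini's theorem,
\begin{equation}\label{eq:fubini}
J_\eps(A_\eps)\le\frac1\eps\int_{\R^d}g_\eps\de y=\int_{\R^d}\int_{B_4}\frac{g_\eps(x+\eps z)}{\eps^{1-d}\mu(B(x+\eps z,4\eps))}\de z\de\mu(x),
\end{equation}
where $0/0:=0$. The integrand is bounded uniformly in $\eps$ by \eqref{eq:dom}.

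\textbf{Step 3: Blow-up.}
For $x\notin\overline\Omega$ the inner integral eventually vanishes. At $\mu$-almost every $x\in\Omega$, the following holds in the variable $z$, with $s=z\cdot\nu(x)$. The set $E$ converges locally in measure to $\{s>0\}$, the rescaled measures $\mu$ converge weakly to $\H^{d-1}$ on $\{s=0\}$, and $M$ converges in $L^1_{\rm loc}$ to $M^{\pm\nu}(x)$ on $\{\pm s>0\}$. See \cite[Theorems 3.59 and 3.77]{AFP}.

Put $\xi=X(x)\cdot\nu(x)\in[-1,1]$. The volume fractions defining $A_\eps$ converge locally uniformly in $z$. Thus compact subsets of $\{s>-\xi\}$ eventually lie in the rescaled $A_\eps$, and compact subsets of $\{s<-\xi\}$ in its complement. It follows that $f_\eps(x+\eps z)$ converges in $L^1_{\rm loc}$ to
\[
f(s)=M^\nu(x)\chi_{(0,1-\xi)}(s)+M^{-\nu}(x)\chi_{(-1-\xi,0)}(s).
\]
So the numerator in \eqref{eq:fubini} tends to a function of $s$ that is supported in $[-3,3]$ and has the same integral as $f$. The denominator tends to the area of the section of $B_4$ at height $s$. By dominated convergence,
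\[
\limsup_{\eps\to0}J_\eps(A_\eps)\le\int_{\partial^*A\cap\Omega}\big((1-X\cdot\nu)M^\nu+(1+X\cdot\nu)M^{-\nu}\big)\de\H^{d-1}.
\]
Now let $X$ approximate, in $L^1(\mu)$ on $\Omega$, the field that equals $\nu$ where $M^\nu>M^{-\nu}$ and $-\nu$ elsewhere. The right-hand side tends to $J_0(A)$, and a diagonal argument completes the proof.
\end{proof}

For both choices of $F$ we now know that $F_\eps$ Gamma-converges to $F_0$. In particular, $F_0$ is lower semicontinuous and $F_\eps\ge P_\eps$ for all $\eps\ge0$. We will use the convergence in the following form.

\begin{lemma}\label{lem:match}
For $L,\delta>0$ there is $\eps_0>0$ with the following property. If $\eps,\eps'\in[0,\eps_0]$ and $F_\eps(A)\le L$, then some $A'$ satisfies $|A\triangle A'|\le\delta$ and $F_{\eps'}(A')\le F_\eps(A)+\delta$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $A_k$ with $\eps_k,\eps_k'\to0$. By Lemma~\ref{lem:BV}, a subsequence converges to some $A$, and $F_0(A)\le\liminf F_{\eps_k}(A_k)$. A recovery sequence for $A$ along $\eps'_k$, taken equal to $A$ when $\eps_k'=0$, gives a contradiction.
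\end{proof}

\subsection{Gluing bound}

From here on $d\ge2$. We need a direction in which \emph{every} hyperplane section of a thin set is small, because a moving hyperplane cannot skip the bad positions. For $f\ge0$ and $e\in S^{d-1}$, put
\[
T_\eps(f,e):=\sup_t\frac1{2\eps}\int_{\{|x\cdot e-t|<\eps\}}f\de x,\qquad T_0(f,e):=\esssup_t\int_{\{x\cdot e=t\}}f\de\H^{d-1}.
\]

\begin{lemma}\label{lem:slice}
Let $\eps\in[0,1/2]$, and let $g,r:\R^d\to[0,1]$ vanish outside $\Omega$, with $|Dg|(\R^d)\le\Lambda$ and $\|r\|_1\le\Lambda\eps$. Then some $e\in S^{d-1}$ satisfies
\[
T_\eps(g+r,e)\le C(\Omega,\Lambda)\,(\|g\|_1+\eps)^{1/4}.
\]
\end{lemma}

\begin{proof}
For $\eps=0$, omit all terms involving $r$. The Fourier transform of $t\mapsto\int_{\{x\cdot e=t\}}f$ is $s\mapsto\hat f(se)$. For $g$ we use $T_\eps\le T_0$ and Fourier inversion. For $r$ we first bound $\chi_{(-1,1)}(t)$ by $2(\sin t/t)^2$, whose Fourier transform is bounded and supported in $[-2,2]$. This gives
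\[
T_\eps(g+r,e)\le C\int_\R|\hat g(se)|\de s+C\int_{|s|<2/\eps}|\hat r(se)|\de s.
\]
The mean of the right-hand side over $e$ is at most
\[
C\int_{\R^d}|\hat g(\xi)|\,|\xi|^{1-d}\de\xi+C\int_{|\xi|<2/\eps}|\hat r(\xi)|\,|\xi|^{1-d}\de\xi .
\]
The unit ball contributes at most $C(\|g\|_1+\eps)$. On the shell $\Sigma_j=\{2^j\le|\xi|<2^{j+1}\}$, $j\ge0$, we have
\[
\int_{\Sigma_j}|\xi|^{2-2d}\de\xi=C2^{j(2-d)}\le C.
\]
This is where $d\ge2$ is used. By the Cauchy--Schwarz inequality, it remains to sum the $L^2(\Sigma_j)$ norms of $\hat r$ and $\hat g$.

For $r$ there are at most $C|\log\eps|$ shells, and Plancherel's theorem bounds each term by $C\eps^{1/2}$. Their sum is at most $C\eps^{1/4}$. For $g$, note that $\sum_{k=1}^d|\exp(i2^{-j}\xi_k)-1|^2\ge c(d)>0$ on $\Sigma_j$. Hence
\[
\|\hat g\|_{L^2(\Sigma_j)}^2\le C\sum_{k=1}^d\|g(\cdot+2^{-j}e_k)-g\|_2^2\le C2^{-j}\Lambda .
\]
Since also $\|\hat g\|_2^2\le C\|g\|_1$, we get $\|\hat g\|_{L^2(\Sigma_j)}\le C(2^{-j}\|g\|_1)^{1/4}$. Summing over $j$ proves the lemma.
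\end{proof}

Given a direction $e$, define the glued set
\[
B\#_tB':=(B\cap\{x\cdot e<t\})\cup(B'\cap\{x\cdot e\ge t\}).
\]
It depends continuously on $(B,B',t)$. It equals $B'$ for very negative $t$ and $B$ for very positive $t$.

\begin{proposition}\label{prop:glue}
Let $\eps\in[0,1/2]$ and $F_\eps(B_i)\le L$ for $i=0,\dots,m$. Put $B_-=\bigcap_iB_i$ and $B_+=\bigcup_iB_i$. There is a direction $e$ such that, for all $t\in\R$ and all sets $B,B'$ between $B_-$ and $B_+$,
\[
F_\eps(B\#_tB')+F_\eps(B'\#_tB)\le F_\eps(B)+F_\eps(B')+C\big(|B_+\setminus B_-|+\eps\big)^{1/4}.
\]
The constant depends only on $\Omega,\rho_0,\rho_1,m,L$.
\end{proposition}

\begin{proof}
Write $D=B_+\setminus B_-$, $E=B\#_tB'$, and $E'=B'\#_tB$. Then
\begin{equation}\label{eq:modular}
\chi_E+\chi_{E'}=\chi_B+\chi_{B'},
\end{equation}
so terms that are affine in the characteristic function, such as $R$, cancel. Let $g_i$ be the function given by Lemma~\ref{lem:BV} for $B_i$, and put $g=\max_ig_i-\min_ig_i$. Then $|Dg|(\R^d)\le C$ and $\|g-\chi_D\|_1\le C\eps$.

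\textbf{Case 1: $\eps>0$.}
Consider the function $\chi_{E^\eps}+\chi_{(E')^\eps}-\chi_{B^\eps}-\chi_{(B')^\eps}$. It vanishes where $|x\cdot e-t|\ge\eps$, because there $B(x,\eps)$ lies on one side of the hyperplane. It also vanishes outside $B_+^\eps$ and almost everywhere on $B_-$. The same reasoning applies to the complements. The increase in energy is therefore at most $4T_\eps(f,e)$, where
\[
f:=\rho_0\chi_{B_+^\eps\setminus B_-}+\rho_1\chi_{(B_-^c)^\eps\setminus B_+^c}.
\]
With $N=\|\rho_0\|_\infty+\|\rho_1\|_\infty$ we have $f\le N$ and
\[
f\le N\chi_D+\sum_i\big(\rho_0\chi_{B_i^\eps\setminus B_i}+\rho_1\chi_{(B_i^c)^\eps\setminus B_i^c}\big).
\]
The sum has integral at most $(m+1)L\eps$. So $r=(f/N-g)_+$ takes values in $[0,1]$ and satisfies $\|r\|_1\le C\eps$. Since $f\le N(g+r)$, Lemma~\ref{lem:slice} gives the claim.

\textbf{Case 2: $\eps=0$.}
We may assume that $F_0(B)$ and $F_0(B')$ are finite. Gluing preserves the class of Bayes classifiers, so only the surface integrals matter. For almost every $t$, the hyperplane carries no perimeter of $B$ or $B'$, and the traces of these sets on it equal their restrictions. The oriented interfaces of $E$ and $E'$ then consist of those of $B$ and $B'$, together with two copies of $(B\triangle B')\cap\{x\cdot e=t\}$. The weights are bounded, so the energy increases by at most $CT_0(\chi_D,e)$. Lower semicontinuity of $F_0$ extends this bound to every $t$. We conclude by Lemma~\ref{lem:slice}, since $g=\chi_D$.
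\end{proof}

\subsection{Continuous selection}

Proposition~\ref{prop:glue} bounds only the sum of two energies. If $B$ and $B'$ almost minimize the same functional, however, neither glued set can gain much, and so neither can lose much. This observation drives the next proof.

\begin{proposition}\label{prop:select}
For $m\in\N$ and $L,\eta>0$ there are $\lambda_0,\eps_1>0$ with the following property. Let $\eps\in[0,\eps_1]$, and let $Z$ be a metrizable space of covering dimension at most $m$. Let $\Phi,\Phi':Z\to\A$ and $\lambda,\lambda':Z\to[0,\infty)$ be continuous, with $\lambda+\lambda'\ge\lambda_0$. Suppose that
\[
G_z(B):=F_\eps(B)+\lambda(z)|B\triangle\Phi(z)|+\lambda'(z)|B\triangle\Phi'(z)|
\]
satisfies $\inf G_z\le L$ for all $z$. Then there is a continuous $\Psi:Z\to\A$ with $G_z(\Psi(z))\le\inf G_z+\eta$ for all $z$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Local choices.}
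Put $\tau=\min\{\eta,1\}/(2m+1)$ and define the excess $\mathcal E_z(B):=G_z(B)-\inf G_z\ge0$. The penalty terms are continuous in $z$, uniformly in $B$. A set with excess less than $\tau$ at one point therefore has this property in a neighborhood. Refining these neighborhoods, we obtain a locally finite open cover $(U_v)$ of multiplicity at most $m+1$ and sets $B_v$ with $\mathcal E_z(B_v)<\tau$ for $z\in U_v$.

Let $\mathcal N$ be the nerve of this cover. Its simplices are the sets $\sigma$ of indices with $U_\sigma:=\bigcap_{v\in\sigma}U_v\ne\emptyset$. For $v,v'\in\sigma$, evaluating $G_z$ at some $z\in U_\sigma$ and using the triangle inequality gives
\[
F_\eps(B_v)\le L+1,\qquad |B_v\triangle B_{v'}|\le2(L+1)/\lambda_0.
\]
Choose $\lambda_0$ large and $\eps_1$ small. Then Proposition~\ref{prop:glue}, applied to $(B_v)_{v\in\sigma}$, provides for each $\sigma$ a direction $e_\sigma$ with error at most $\tau$. The penalty terms cancel by \eqref{eq:modular}, and $\mathcal E_z(B'\#_tB)\ge0$. Hence
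\begin{equation}\label{eq:excess}
\mathcal E_z(B\#_tB')\le\mathcal E_z(B)+\mathcal E_z(B')+\tau
\end{equation}
for all $z$, all $t$, and all $B,B'$ between $\bigcap_{v\in\sigma}B_v$ and $\bigcup_{v\in\sigma}B_v$.

\textbf{Step 2: Extension over the nerve.}
We construct a continuous $\Theta:\mathcal N\to\A$ such that, for every $k$-simplex $\sigma$, every point $y$ of $\sigma$, and every $z\in U_\sigma$,
\begin{equation}\label{eq:induct}
\bigcap_{v\in\sigma}B_v\subset\Theta(y)\subset\bigcup_{v\in\sigma}B_v,\qquad \mathcal E_z(\Theta(y))\le(2k+1)\tau .
\end{equation}
On vertices put $\Theta(v)=B_v$. Suppose $\Theta$ is defined on the $(k-1)$-skeleton. Let $\sigma$ be a $k$-simplex with barycenter $b$, and pick one of its vertices $v$. Fix $T$ with $\Omega\subset B(0,T)$. Using the direction $e_\sigma$, define
\[
\Theta((1-s)y+sb):=B_v\,\#_{(2s-1)T}\,\Theta(y),\qquad y\in\partial\sigma,\ s\in[0,1].
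\]
This equals $\Theta(y)$ at $s=0$ and $B_v$ at $s=1$, so it is a continuous extension to $\sigma$. The inclusions in \eqref{eq:induct} persist. By \eqref{eq:excess}, the excess is at most $\tau+(2k-1)\tau+\tau$, as required.

Finally, a partition of unity subordinate to $(U_v)$ defines a continuous map $\kappa:Z\to\mathcal N$. Each $\kappa(z)$ lies in a simplex $\sigma$ with $z\in U_\sigma$, so $\Psi=\Theta\circ\kappa$ has the desired property.
\end{proof}

\begin{remark}\label{rem:odd}
Suppose that $\rho_0=\rho_1$, that $\Phi$ is an odd family on a complex $Z$, that $\lambda$ is constant, and that $\lambda'=0$. Then $G_{-z}(B^c)=G_z(B)$. Lifting a fine finite cover of $Z/\pm$, we obtain a cover by disjoint pairs $U_v$ and $U_{-v}=-U_v$, and we take $B_{-v}=B_v^c$. Perform Step 2 on one simplex of each pair $\pm\sigma$, and use complements on the other. The resulting $\Psi$ is odd.
\end{remark}

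\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eta\le1$. Take $\lambda_0,\eps_1$ from Proposition~\ref{prop:select} for the parameters $(m+1,L+1,\eta/2)$. Put
\[
\lambda_*:=\max\{\lambda_0,(L+1)/\eta\},\qquad \delta:=\frac{\eta}{2(1+2\lambda_*)},
\]
and let $\eps_0\le\eps_1$ be as in Lemma~\ref{lem:match} for $(L,\delta)$.

For (i), let $G_z(B)=F_{\eps'}(B)+\lambda_*|B\triangle\Phi(z)|$. Lemma~\ref{lem:match} gives $\inf G_z\le a+\delta+2\lambda_*\delta=a+\eta/2$. The proposition yields a family with $G_z(\Psi(z))\le a+\eta\le L+1$, which implies both assertions of (i). The odd case follows from Remark~\ref{rem:odd}.

For (ii), apply the proposition to $F_\eps$ on $Z=K\times(0,1)$, with
\[
\lambda(z,s)=\lambda_*\frac{1-s}{s},\qquad\lambda'(z,s)=\lambda_*\frac{s}{1-s}.
\]
Then $\min\{\lambda,\lambda'\}\le\lambda_*\le\lambda+\lambda'$. Testing with $\Phi(z)$ and with $\Phi'(z)$ shows that $\inf G_{(z,s)}\le a+\lambda_*\delta\le a+\eta/2$. We obtain a continuous $\Psi$ with
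\[
F_\eps(\Psi(z,s))+\lambda|\Psi(z,s)\triangle\Phi(z)|+\lambda'|\Psi(z,s)\triangle\Phi'(z)|\le a+\eta .
\]
Hence $\Psi(\cdot,s)$ converges uniformly to $\Phi$ as $s\to0$ and to $\Phi'$ as $s\to1$. Its extension to $K\times[0,1]$ is the required homotopy.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Barriers and persistent homology}

\begin{proof}[Proof of Corollary~\ref{cor:top}]
Fix $k$, $L$, and $\eta\le1$. Let $\delta\le\eta$ be admissible in Theorem~\ref{thm:main}(ii) for the parameters $(k+1,L+1,\eta/2)$. We apply part (i) with $\delta/2$ in place of $\eta$. For small $\eps,\eps'$ and $a\le L$, every family $\Phi$ in $\{F_\eps\le a\}$ of dimension at most $k+1$ then has an \emph{approximation}, meaning a family $\Psi$ in $\{F_{\eps'}\le a+\eta/2\}$ with $\|\Phi-\Psi\|\le\delta/2$. By (ii), any two approximations are homotopic in $\{F_{\eps'}\le a+\eta\}$.

For (a), approximate a path from $A$ to $A'$ in $\{F_0\le a\}$. For small $\eps$, the new endpoints are within $\delta$ of $A_\eps$ and $A_\eps'$, and these two sets have energy at most $a+\eta/2$. Part (ii), with $K$ a point, joins them to the endpoints. Thus $b_\eps(A_\eps,A'_\eps)\le a+\eta$. The same argument with the two budgets exchanged gives $b_0(A,A')\le\liminf b_\eps(A_\eps,A'_\eps)$.

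For (b), recall two facts about singular homology. Every class in degree $k$ has the form $\Phi_*c$, where $\Phi$ is defined on a complex $K$ of dimension at most $k$ and $c\in H_k(K)$. If $\Phi_*c=0$, then $\Phi$ extends to a complex of dimension at most $k+1$ in which $c$ vanishes.

Define $\varphi_a^{\eps,\eps'}(\Phi_*c):=\Psi_*c$, where $\Psi$ approximates $\Phi$. This does not depend on the choice of $\Psi$. If $\Phi_*c=0$, approximating the extension shows that $\Psi_*c=0$. Applied to disjoint unions of complexes, this proves that $\varphi_a^{\eps,\eps'}$ is well defined and additive. It commutes with inclusions by construction. Approximating twice produces a family in $\{F_\eps\le a+3\eta/2\}$ within distance $\delta$ of $\Phi$. By (ii), it is homotopic to $\Phi$ in $\{F_\eps\le a+2\eta\}$.
\end{proof}

\subsection{Widths and the Weyl law}\label{sec:weyl}

The constants in Theorem~\ref{thm:main} depend on the number of parameters, so we cannot apply it directly when $p\to\infty$. Instead we use it with a fixed number $q$ of parameters on about $p/q$ small cubes. The lower bound follows the cup product argument of Gromov and Guth \cite{Gromov,Guth2}, in the form used in \cite{LMN}. For the upper bound we join sweepouts of cubes of varying sizes. This requires a continuous version of the classical dissection of a rectangle into a square.

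\begin{lemma}\label{lem:box}
For every box $W=\prod_{i=1}^d(0,\ell_i)$ there is a measure-preserving bijection $\pi_W$, defined up to null sets, from $W$ onto the cube $(0,|W|^{1/d})^d$. It depends continuously on $(\ell_i)$ in the sense of almost everywhere convergence. For every $\eps>0$, outside a set of points $x$ of measure at most $C(d)\,\eps\,\H^{d-1}(\partial W)$, the ball $B(x,\eps)$ lies in $W$ and $\pi_W$ acts on it as a translation.
\end{lemma}

\begin{proof}
Let $[u,v]$ be the planar parallelogram spanned by $u$ and $v$. If $v'-v\in\R u$, then $[u,v]$ and $[u,v']$ are fundamental domains for translation by $u$ in the same strip. Reduction modulo $u$ maps one onto the other. If $ab=a'b'$ and $a'$ lies between $a$ and $b$, the three moves
\[
[(a,0),(0,b)]\to[(a,0),(-a',b)]\to[(0,b'),(-a',b)]\to[(0,b'),(-a',0)]
\]
turn an $a\times b$ rectangle into an $a'\times b'$ rectangle. All sides that occur have length at most $2\max\{a,b\}$.

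Suppose the first $j$ sides of the box are equal, and let $s$ be the geometric mean of the first $j+1$ sides. Apply the planar construction to the pairs $(1,j+1),\dots,(j,j+1)$, each time making the first side of the pair equal to $s$. The condition on $a'$ holds at every stage, so the shortest side never decreases. After doing this for $j=1,\dots,d-1$ we reach the cube.

Every intermediate body is convex and has surface area at most $C|W|/\min_i\ell_i\le C\H^{d-1}(\partial W)$. The ball $B(x,\eps)$ is translated rigidly unless some intermediate image of $x$ lies within $\eps$ of the boundary of its body. In a convex body, such points have measure at most $\eps$ times the surface area. This proves the estimate. Continuity holds at every $x$ whose intermediate images are all interior points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weyl}]
Restriction to the $p$-skeleton is injective on $H^p$. It therefore suffices to consider $p$-sweepouts of dimension $p$, and the odd case of Theorem~\ref{thm:main}(i) gives $\omega_p^\eps\to\omega_p^0$.

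Write $Q=(0,1)^d$ and $d'=d/(d-1)$, and let $P^Q_\eps$ be the energy on $Q$ with $\rho\equiv1$. Polynomials in $x_1$ of degree at most $q$ show that $\gamma_q\le q$. Every sweepout contains a path from a set to its complement, so $\gamma_q>0$ by the relative isoperimetric inequality. In what follows, $q$ is fixed while $p\to\infty$ and $p\eps^d\to0$.

\textbf{Step 1: Lower bound.}
This step also allows $\eps=0$. Let $Q_j$ be the cubes of a grid of mesh $h$ that are contained in $\Omega$. Put $c_j=\inf_{Q_j}\rho$ and $I=\sum_jc_j^{d'}h^d$. Divide $Q_j$ into $k_j^d$ equal cubes, where
\[
k_j=\big\lfloor(p/(qI))^{1/d}c_j^{1/(d-1)}h\big\rfloor .
\]
The total number $N$ of small cubes satisfies $qN\le p$.

Let $\Phi:K\to\A$ be a $p$-sweepout. Restricting it to the $i$-th small cube and rescaling gives an odd family $\Phi_i$ in $Q$. The rescaled budgets $\eps_i=\eps k_j/h$ tend to zero uniformly in $i$. Fix $\eta\in(0,\gamma_q/2)$, and take $\delta$ from Theorem~\ref{thm:main} on $Q$ for the parameters $(q,\gamma_q,\eta)$. Subdivide $K$ so that each $\Phi_i$ oscillates by at most $\delta$ on each simplex. Let $K_i$ be the invariant subcomplex generated by the simplices that contain a point $z$ with $P^Q_{\eps_i}(\Phi_i(z))\le\gamma_q-2\eta$.

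For large $p$, Theorem~\ref{thm:main}(i) provides an odd family in $\{P_0^Q\le\gamma_q-\eta\}$ on the $q$-skeleton of $K_i$. By the definition of $\gamma_q$, it follows that $w^q=0$ on $K_i/\pm$. If the $K_i$ covered $K$, the relative cup product would give $w^{qN}=0$, contradicting $w^p\neq0$. So some $z$ lies in no $K_i$. Summing over the disjoint small cubes gives
\[
P_\eps(\Phi(z))\ge(\gamma_q-2\eta)\sum_jc_jk_j^d(h/k_j)^{d-1}=(\gamma_q-2\eta)(1+o(1))(p/q)^{1/d}I^{1/d'}.
\]
Letting $\eta,h\to0$ and taking the supremum over $q$, we obtain $\liminf p^{-1/d}\omega_p^\eps\ge a_d\|\rho\|_{L^{d'}}$.

\textbf{Step 2: A polyhedral sweepout and its joins.}
Apply the construction of Theorem~\ref{thm:main}(i) on $Q$, with $\eps=\eps'=0$, to an almost optimal $q$-sweepout. Polyhedral sets are dense in measure and perimeter, so the finitely many sets $B_v$ in Proposition~\ref{prop:select} can be chosen polyhedral. We obtain a $q$-sweepout $\Psi$ on a complex $K$ with $P_0^Q(\Psi(z))\le\gamma_q+1$. Each $\Psi(z)$ is a union of cells cut out of $Q$ by at most $n_q$ hyperplanes, where $n_q$ does not depend on $z$.

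Put $k=\lceil(p/q)^{1/d}\rceil$ and $N=k^d$. The $N$-fold join $K^{*N}$ consists of the formal convex combinations $\sum_it_iz_i$ with $z_i\in K$, and carries the diagonal involution. We claim that $w^p\ne0$ on its quotient. By Yang's description of the index \cite{Yang}, $w^q\ne0$ holds exactly when there is an equivariant, augmentation-preserving map from the mod $2$ chain complex of $S^q$ to that of $K$. Joins correspond to tensor products of augmented chain complexes, and $(S^q)^{*N}=S^{N(q+1)-1}$. Since $N(q+1)-1\ge p$, the claim follows.

\textbf{Step 3: Assembling the cubes.}
Now let $Q_j$ be the open grid cubes of mesh $h$ that meet $\Omega$. Put $c_j=\sup_{Q_j\cap\Omega}\rho$, $\theta_j=c_j^{1/(d-1)}$, and $I=\sum_jc_j^{d'}h^d$. Constants $C'$ may depend on this grid and on $\rho$, but not on $q$, $k$, or $\eps$. For weights $t=(t_i)$ as above, put $s_i=(t_iI)^{1/d}$. We define a bijection $\pi_t$, up to null sets, from $\bigcup_jQ_j$ onto the disjoint union of the cubes $s_iQ$, as follows.
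\begin{enumerate}
\item Dilate each $Q_j$ by $\theta_j$. Use the inverse of the map in Lemma~\ref{lem:box} to turn the dilated cubes into parallel slabs that fill a cube $Q_*$ of volume $I$.
\item Index the weights by $\{1,\dots,k\}^d$. Cut $Q_*$ into $k$ slabs along the first coordinate, each slab into $k$ pieces along the second, and so on, in proportion to the corresponding sums of weights. This gives boxes $W_i$ of volume $t_iI$.
\item Map each $W_i$ onto $s_iQ$ by Lemma~\ref{lem:box}.
\end{enumerate}
Almost every line parallel to an axis meets at most $k$ boxes, so $\sum_i\H^{d-1}(\partial W_i)\le C'k$. Call $x\in Q_j$ \emph{regular} if $B(x,\eps)\subset Q_j$ and $\pi_t$ maps this ball by a similarity into one of the cubes $s_iQ$. By the lemma, the irregular points have measure at most $C'\eps k$.

Define
\[
\Phi\Big(\sum_it_iz_i\Big):=\Omega\cap\pi_t^{-1}\Big(\bigsqcup_is_i\Psi(z_i)\Big).
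\]
Boxes with $t_i>0$ depend continuously on $t$, and the volume of $W_i$ vanishes as $t_i\to0$. Together with the continuity in Lemma~\ref{lem:box}, this shows that $\Phi$ is continuous on $K^{*N}$. It is odd, and hence a $p$-sweepout.

\textbf{Step 4: Upper bound.}
Fix a value $A$ of $\Phi$, and let $\Gamma$ be the union of the boundaries of the polyhedra $s_i\Psi(z_i)$ relative to the cubes $s_iQ$. By H\"older's inequality,
\[
\H^{d-1}(\Gamma)\le(\gamma_q+1)\sum_is_i^{d-1}\le(\gamma_q+1)\,kI^{1/d'}.
\]
Let $V_j$ be the union of the balls $\pi_t(B(x,\eps))$ over the regular points $x\in Q_j$. These open sets are pairwise disjoint. If $x\in S_\eps(A)\cap Q_j$ is regular, then a point of $\Gamma$ nearest to $\pi_t(x)$ lies at distance less than $\theta_j\eps$, and belongs to $V_j$. There are two possibilities.

If this point lies on only one of the defining hyperplanes, then $\pi_t(x)$ lies on the normal through it. Such points $x$ have $\rho$-measure at most
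\[
c_j\theta_j^{-d}\cdot2\theta_j\eps\,\H^{d-1}(\Gamma\cap V_j)=2\eps\,\H^{d-1}(\Gamma\cap V_j).
\]
Otherwise $\pi_t(x)$ is within $\theta_j\eps$ of one of at most $n_q^2$ affine subspaces of codimension two in its cube. In total, such points have $\rho$-measure at most $C'n_q^2\eps^2\sum_is_i^{d-2}\le C'n_q^2\eps^2k^2$.

Adding the irregular points and dividing by $2\eps$, we find
\[
\omega_p^\eps\le k\big((\gamma_q+1)I^{1/d'}+C'+C'n_q^2\,\eps k\big).
\]
Since $\eps k\to0$, this gives
\[
\limsup p^{-1/d}\omega_p^\eps\le q^{-1/d}\big((\gamma_q+1)I^{1/d'}+C'\big).
\]
Comparison with Step 1 shows that $a_d<\infty$. Letting $q\to\infty$ and then $h\to0$, we conclude that $\limsup p^{-1/d}\omega_p^\eps\le a_d\|\rho\|_{L^{d'}}$.
\end{proof}

\end{document}
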